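# The Limits of Teamwork in Periodic Patrolling

Claude

*Autonomous unpublished manuscript*

## Abstract

Alpern, Lidbetter and Papadaki (2017) showed that against attacks of duration $m=2$ on a line with $n$ nodes, a team of $k\le n/2$ periodic Patrollers achieves exactly $kV$, where $V$ is the value for one Patroller. We study how far this extends to other graphs.

Patrollers who randomize independently always achieve $1-e^{-kV}$. We show that this is the best general guarantee for $kV\le\ln 2$: for long attacks, with period $T=m$, there are graphs on which coordination adds arbitrarily little. The exact value $kV$ is attained on every graph when $kV\le 1/(2T)$, and for odd $T$ this range is optimal up to a constant factor. Finally, for $m=2$ and odd $T$, biased oscillations approximate the value of a team within the factor $(2T-1)/(2T)$. For every $\varepsilon\in(0,1)$ and every sufficiently large odd $T$, achieving the factor $(2T-1+\varepsilon)/(2T)$ is NP-hard.

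## 1 Introduction

In the periodic patrolling game of Alpern, Morton and Papadaki (2011), an Attacker must spend $m$ consecutive time units at a node of a graph without meeting a Patroller, whose walk repeats every $T$ steps. The value $V$ is the probability of a meeting under optimal play. A planner who can hire $k$ Patrollers will want to know how their value $V^{(k)}$ compares with $V$.

Two answers suggest themselves. If the Patrollers can keep out of each other's way, they achieve $kV$, which is the most possible. If they ignore each other and randomize independently, they achieve at least $1-e^{-kV}$. Alpern, Lidbetter and Papadaki (2017), cited below as ALP, proved that the first answer is correct on the line when $m=2$ and $k\le n/2$. This paper shows that on general graphs the second can be correct.

Our main example is a connected graph on which every efficient patrol must follow one of a prescribed family of cycles, and any large selection of these cycles overlaps about as much as a random selection. For sufficiently long attacks, independent patrols are then optimal up to an arbitrarily small error, as long as $1-e^{-kV}\le m/(2T)$. Taking $T=m$ determines the worst-case value of a team for all $kV\le\ln2$. It also gives games with $kV=1$ in which the team intercepts with probability less than $0.654$.

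For ALP's duration $m=2$, the parity of the period is decisive. If $T$ is even, their identity $V^{(k)}=kV$ holds on all graphs up to $kV=2/3$. If $T$ is odd, it holds on all graphs only while $kV$ is of order $1/T$. For large odd $T$, we also show that no polynomial algorithm recovers a fixed share of the fraction $1/(2T)$ lost by their biased oscillations, unless P = NP.

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 collects bounds valid on all graphs. Sections 5 and 6 give the two families of examples, Section 7 treats computation, and Section 8 states what remains open.

## 2 Literature review

Alpern et al. (2011) introduced the game, and Papadaki et al. (2016) solved its non-periodic form on the line. For $m=2$, ALP solved the one-Patroller game on all graphs for even periods and on the line for all periods. Their Theorem 13 is the result on teams quoted above. In continuous time, Alpern et al. (2022) obtain guarantees linear in the team size by spacing Patrollers along a suitable tour. Teams have also been studied in models with alarms (Basilico et al., 2016) and with a refresh time objective (Pasqualetti et al., 2012).

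Korzhyk et al. (2010) consider security games in which identical resources are assigned to listed sets of targets. These games are polynomially solvable for sets of size at most two and NP-hard for sets of size three. For arbitrary lists of sets, the function $1-e^{-x}$ is familiar from the work of Feige (1998) and Feige et al. (2004) on maximum coverage. The extra difficulty in patrolling is that we cannot choose the list. Every closed walk is allowed, and every node we add becomes a target.

The closest construction to ours is that of Guruswami and Lee (2015), who prove by randomized reductions that packing disjoint cycles of fixed length is hard to approximate. We borrow their method of replacing each object by many copies and joining the copies by random matchings. A packing gap does not by itself give a gap in the value of the game. For that we must cover all nodes equally, bound unions of overlapping cycles over time, and allow for walks that are not cycles.

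Section 5 uses another known idea, that odd cycles on a non-orientable surface can be forced to meet. It underlies the Escher walls of Lovász and Schrijver (see Reed, 1999).

## 3 Formal Definition of the Team Game

Let $Q$ be a connected graph with $n\ge2$ nodes, and let $2\le m\le T$. Times are taken modulo $T$. A *patrol* is a map $w$ from $\mathbb Z_T$ to the nodes, with $w(t)$ and $w(t+1)$ equal or adjacent. If they are equal, the patrol *pauses*. An *attack* consists of a node $v$ and a starting time $t$. It is intercepted by $w$ if $w$ visits $v$ during the interval $\{t,\dots,t+m-1\}$.

The team chooses $k$ patrols, using any joint randomization, and wins if one of them intercepts the attack. The value is $V^{(k)}$, and $V=V^{(1)}$.

There are $nT$ attacks, of which one patrol intercepts at most $mT$. We call a patrol *full* if it intercepts exactly $mT$. A patrol that pauses is not full. Two patrols *overlap* if some attack is intercepted by both. The *uniform attack strategy*, which gives all attacks the same probability, shows that $V\le m/n$.

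## 4 General Graphs

### 4.1 Two simple team strategies

If each Patroller independently uses an optimal one-Patroller strategy, an attack escapes with probability at most $(1-V)^k$. Conversely, as ALP observe, one Patroller can imitate a random member of an optimal team. This gives the following bounds.

**Lemma 1.** *On every graph, $1-e^{-kV}\le 1-(1-V)^k\le V^{(k)}\le kV$.*

The second strategy is the team version of ALP's biased covering strategy.

**Lemma 2.** *Let $m=2$, let $T$ be odd, and let $W$ be the value for $k$ Patrollers on the same graph with period $2$. Then*
$$\frac{2T-1}{2T}\,W\le V^{(k)}\le W.$$

**Proof.** In a fixed attack interval each patrol occupies one node or one edge. So the Attacker can hold the team to $W$ by using his optimal period-2 node distribution in that interval.

For the lower bound, take an optimal period-2 team strategy. Turn each oscillation on an edge into a patrol of period $T$ by pausing once, at a uniformly random endpoint and time. An attack at a given endpoint is then missed with probability $1/(2T)$. ∎

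The period-2 game is a security game with identical resources and sets of size at most two. Hence $W$ can be computed in polynomial time (Korzhyk et al., 2010).

### 4.2 Small teams

We use two colouring theorems. A graph of maximum degree less than $r$ has a proper $r$-colouring whose class sizes differ by at most one (Hajnal and Szemerédi, 1970). A loopless multigraph of maximum degree $\Delta$ has a proper edge colouring with $\lfloor3\Delta/2\rfloor$ colours (Shannon, 1949).

**Proposition 3.** *On every graph, $V^{(k)}=kV$ if $kV\le1/(2T)$. When $m=2$ and $T$ is even, it suffices that $kV\le2/3$.*

**Proof.** Take an optimal one-Patroller strategy with rational probabilities and apply a uniform time shift. All attacks at node $v$ are now intercepted with the same probability $p_v\ge V$. Independently of the patrol, mark each node $v$ with probability $V/p_v$. Say that the patrol *claims* the attacks it intercepts at marked nodes.

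Every attack is claimed with probability exactly $V$. Clearing denominators gives a list of $M$ marked patrols, with $k$ dividing $M$, such that every attack is claimed by exactly $MV$ entries.

It suffices to split the list into $M/k$ teams of size $k$ so that no two members of a team claim the same attack. A uniformly chosen team then claims each attack with probability $MV/(M/k)=kV$.

Join two entries if they claim a common attack. Suppose an entry visits one of its marked nodes $v$ at time $t$, and a second entry claims an attack at $v$ whose interval contains $t$. Then the second entry claims either the attack at $v$ ending at $t$ or the one starting at $t$. The first entry claims both. So every degree is at most $2T(MV-1)$, which is less than $M/k$ when $kV\le 1/(2T)$. The Hajnal–Szemerédi theorem gives the teams.

If $m=2$ and $T$ is even, Theorem 5 of ALP lets us take all entries to be oscillations on edges. Form a multigraph with one edge per entry, replacing each unmarked endpoint by a new vertex. Its maximum degree is $MV$. When $kV\le2/3$, Shannon's theorem colours its edges properly with $M/k$ colours. Exchanging colours along alternating paths equalizes the class sizes, and the classes are the required teams. ∎

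### 4.3 Two counting bounds

The first bound turns a limit on the number of non-overlapping patrols into a limit on the value.

**Lemma 4.** *Let $X$ be a set of nodes. Suppose that every pairwise non-overlapping family of full patrols, each visiting a node outside $X$, has at most $g$ members. Then*
$$V^{(k)}\le\frac{km}{n}-\frac{k-g-T|X|}{nT}.$$

**Proof.** Given $k$ patrols, choose a maximal subfamily of the kind described. Any other patrol that leaves $X$ either is not full or overlaps a chosen one, so it adds at most $mT-1$ intercepted attacks. The patrols that stay in $X$ intercept at most $T|X|$ attacks between them. The total is at most $(mT-1)k+g+T|X|$. Now apply the uniform attack strategy. ∎

A *tree patrol* is one whose traversed edges contain no cycle. Such a patrol must retrace its steps, and the next lemma bounds the cost of doing so.

**Lemma 5.** *A tree patrol intercepts at most $mT-(m-1)(m-2)/2$ attacks. It is not full if $m\ge3$ or $T$ is odd.*

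**Proof.** Root the tree at $w(0)$, and pair each step away from the root with the next step along the same edge. With the $T$ steps placed around a circle, these pairs form at most $T/2$ non-crossing chords. The *length* of a chord is the shorter circular distance between its ends.

For $1\le h\le T/2$, let $c_h$ count the chords of length at least $h$. If there is such a chord, then on each side of it choose a minimal arc cut off by a chord of length at least $h$. Each of these two arcs has at least $h-1$ interior steps, none of which is an end of such a chord. Hence $c_h\le T/2-h+1$. This also holds if $c_h=0$.

An attack interval contains $\ell=m-1$ consecutive steps. The number of nodes visited in it is at most one plus the number of chords with an end among those steps. A chord of length $a$ has an end in at most
$$\min(2\ell,\ \ell+a,\ T)=\ell+\min(a,r)$$
intervals, where $r=\min(\ell,T-\ell)$. Summing over the $T$ intervals, the number of intercepted attacks is at most
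$$T+\frac{T\ell}{2}+\sum_{h=1}^{r}c_h\le T+\frac{T\ell}2+\frac{r(T-r+1)}2\le T+\frac{T\ell}2+\frac{\ell(T-\ell+1)}2 .$$
The last expression equals $mT-(m-1)(m-2)/2$. Finally, a closed walk on a tree makes an even number of moves, so it pauses if $T$ is odd. ∎

## 5 The Twisted Grid

We now show that the first range in Proposition 3 has the right order for odd periods.

Let $T\ge3$ be odd. The nodes of the *twisted grid* $G_T$ are the pairs $(t,h)$ with $0\le t<T$, $h\in\mathbb Z_{2T}$ and $h\equiv t\pmod 2$. We call $t$ the layer. Join $(t,h)$ to $(t+1,h\pm1)$, where $(T,h)$ stands for $(0,T-h)$. This is a connected 4-regular graph on the Klein bottle, with $n=T^2$ nodes.

**Theorem 6.** *Let $T$ be odd and $2\le m\le T$. On $G_T$ we have $V=m/T^2$ and*
$$V^{(k)}\le kV-\frac{kV-4/T}{mT}.$$
*In particular, $V^{(k)}<kV$ whenever $kV>4/T$.*

**Proof.** A cycle passing once through the layers in order is described by integers $h_0,\dots,h_T$ with $h_0$ even, $|h_{t+1}-h_t|=1$ and $h_0+h_T\equiv T\pmod{2T}$.

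We first find $V$. Let $\phi(u)$ be the distance from $u$ to the nearest multiple of $2T$, so that $\phi(u)+\phi(u+T)=T$. For each $a\in\{0,2,\dots,2T-2\}$, both $h_t=\phi(a+t)$ and $h_t=-\phi(a+t)$ describe such cycles. Modulo $2T$, the pair $\pm\phi(u)$ is the pair $\pm u$. So each node lies on exactly two of these $2T$ cycles. Following a random one from a random starting point intercepts every attack with probability $(1/T)(m/T)$. Thus $V=m/n$.

Next define the *type* of a cycle to be $h_0+h_T$ modulo $4T$. There are two types, and adding $2T$ to every $h_t$ does not change the type. We claim that two cycles of the same type meet. Choose their sequences so that $h_0+h_T=h'_0+h'_T$. The difference $h_t-h'_t$ is even, changes by at most 2 per step, and takes opposite values at $0$ and $T$. So it vanishes for some $t$, which proves the claim.

A full patrol never pauses, so each step changes its layer by $\pm1$ modulo $T$. The sum of these $T$ changes is odd and divisible by $T$, so they all have the same sign. The patrol therefore follows a cycle as above, in one of two directions. Call the time at which it is in layer 0 its *phase*.

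Two full patrols with the same direction and type share a node. They overlap if their phases are at circular distance less than $m$. So Lemma 4 applies with $X=\emptyset$ and $g=4\lfloor T/m\rfloor$, which gives the stated bound. ∎

Since $V\le 1/T$ on $G_T$, the identity $V^{(k)}=kV$ fails for some $k$ with $kV\le5/T$.

As an example, take $G_9$ with $m=2$ and $k=27$. One Patroller achieves $2/81$ with period 9, and also with any even period, by oscillating on a random edge. With an even period, Proposition 3 gives the team the value $2/3=486/729$. With period 9, Lemma 2 and Lemma 4 (with $g=16$) give
$$\frac{459}{729}\le V^{(27)}\le\frac{475}{729}.$$
So an odd period can hurt a team even when it costs a single Patroller nothing.

## 6 Circuit Graphs

The loss proved for the twisted grid is a small fraction of the value. To obtain a large loss, we build graphs from set systems.

### 6.1 Exact and diffuse set systems

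A family $\mathcal F$ of subsets of a finite set $U$ is *regular* if all its sets have the same size $s$ and all elements lie in the same number $d$ of sets. Put $q=|U|/s$. The system is *exact* if some $q$ of its sets partition $U$. It is *$\eta$-diffuse* if, for every $j$, any $j$ of its sets cover at most a fraction $1-e^{-j/q}+\eta$ of $U$.

The following example is standard.

**Lemma 7.** *For every $\eta>0$ there is an $\eta$-diffuse regular system.*

**Proof.** Let $U$ consist of the $d$-element subsets of $\{1,\dots,d^3\}$, and let the $i$th set consist of those containing $i$. Then $q=d^2$. Given $j$ indices, put $z=j/q\le d$.

The uncovered fraction is the probability that $d$ draws without replacement avoid these indices. Drawing with replacement changes this probability by at most $\binom d2/d^3\le1/d$. It then equals
$$(1-z/d)^d\ge e^{-z}-z^2e^{-z}/d\ge e^{-z}-1/d.$$
It remains to take $d\ge2/\eta$. ∎

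### 6.2 The construction

Fix a rational $\eta\in(0,1)$ and an integer $D\ge2$. Put $L=\lceil2D^4/\eta^2\rceil$ and fix $T\ge L$.

**Proposition 8.** *From any regular system $\mathcal F$ with $s,d\le D$ one can construct, in deterministic polynomial time, a connected graph $Q$ with $n\ge T/\eta$ nodes. The nodes are split into $T$ equal layers indexed by $\mathbb Z_T$. There is a family of $T$-cycles, called circuits, each passing through the layers in order, and the following hold.*

*(a) Every node lies on exactly $d$ circuits. If $\mathcal F$ is exact, some $n/T$ circuits partition the nodes.*

*(b) There is a set $X$ of at most $\eta n/T^2$ nodes such that any patrol visiting a node outside $X$ either is a tree patrol or goes once round a circuit.*

*(c) If $\mathcal F$ is $\eta$-diffuse, any $zn/T$ circuits cover at most a fraction $1-e^{-z}+3\eta$ of the nodes in any block of $L$ consecutive layers.*

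**Proof.** Let $B\ge1/\eta$ be a large integer, to be chosen in terms of $\eta$, $D$ and $T$ only. Write $[B]=\{1,\dots,B\}$. The node set is $\mathbb Z_T\times U\times[B]$, and the first coordinate is the layer.

For every $S\in\mathcal F$ and $t\in\mathbb Z_T$, independently choose a uniformly random bijection
$$\pi_{S,t}:[sB]\to S\times[B].$$
For $c\in[sB]$, the circuit $(S,c)$ visits the nodes $(t,\pi_{S,t}(c))$ in order of $t$. Let $Q_0$ be the simple graph formed by the edges of all circuits. The circuits belonging to $S$ partition $\mathbb Z_T\times S\times[B]$, so (a) holds for every choice of bijections. We next show that two kinds of defect are rare.

*Stray cycles.* Call a cycle of $Q_0$ *stray* if it has length at most $T$ and is not a circuit. Let $I$ be the bipartite incidence graph of nodes and circuits.

Suppose $v$ lies on a stray cycle, and label each edge of that cycle by a circuit containing it. The labels are not all equal. The nodes where the label changes, alternating with the labels, form a closed walk in $I$ that never immediately reverses a step. So $I$ has a cycle within distance $T+1$ of $v$.

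Expose, breadth first, the edges of $I$ at all vertices within that distance of $v$. There are at most $K$ such edges, where $K$ depends only on $D$ and $T$. Each exposure reveals a new value of a bijection or its inverse. This value is uniform among at least $B-K$ possibilities, of which at most $K$ are vertices already seen. A cycle can appear only if one of those is hit. Hence
$$\Pr(v\text{ lies on a stray cycle})\le \frac{K^2}{B-K}. \tag{1}$$

*Atypical elements.* Fix $u\in U$ and a block of $L$ consecutive layers. For each $S\ni u$, fix $A_S\subseteq[sB]$ and put $p_S=|A_S|/(sB)$. Let $Y$ count the nodes $(t,u,b)$ in the block that lie on some circuit $(S,c)$ with $c\in A_S$. Then
$$\mathbb E Y=LB\Big(1-\prod_{S\ni u}(1-p_S)\Big).$$

Transposing two values of one bijection changes $Y$ by at most 1. So revealing the $dLsB$ relevant values in turn gives a martingale with differences at most 1. By Azuma's inequality,
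$$\Pr(Y>\mathbb EY+\eta LB)\le\exp\Big(-\frac{\eta^2LB}{2ds}\Big)\le e^{-D^2B}.$$

Call $u$ *atypical* if this event occurs for some block and some choice of the sets $A_S$. There are $T$ blocks and at most $2^{D^2B}$ choices, so
$$\Pr(u\text{ is atypical})\le T(2/e)^{D^2B}. \tag{2}$$

*Choosing the bijections.* Let $Z_1$ be the fraction of nodes on stray cycles and $Z_2$ the fraction of atypical elements. Put
$$Z=T^2(2D+3)^TZ_1+Z_2.$$
By (1) and (2), we can fix $B$ so that $\mathbb EZ\le\eta$.

Each indicator in the sum defining $Z$ depends only on bijections $\pi_{S,t}$ with $S$ at bounded distance from one element in the incidence graph of $\mathcal F$. There are boundedly many of these, each with boundedly many possible values. So conditional expectations of $Z$ can be computed in polynomial time. Fixing the bijections one by one, without increasing the conditional expectation, yields $Z\le\eta$.

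Now select one node in each component of $Q_0$ and join the selected nodes in a path. The resulting graph $Q$ is connected, has the same cycles as $Q_0$, and has maximum degree at most $2D+2$.

*Proof of (b).* Let $X$ consist of the nodes within distance $T$ in $Q$ of a stray cycle. Then $|X|\le(2D+3)^TZ_1n\le\eta n/T^2$. Suppose a patrol visits a node outside $X$ and its edges contain a cycle. That cycle cannot be stray, so it is a circuit. Its $T$ edges use up all the steps of the patrol, which therefore goes once round it.

*Proof of (c).* Given $zn/T$ circuits, let $p_S$ be the fraction of the circuits of $S$ that are among them. Then $\sum_Sp_S=zq$. Since $Z_2\le\eta$, the covered fraction of any block is at most
$$2\eta+\frac1{|U|}\sum_{u\in U}\Big(1-\prod_{S\ni u}(1-p_S)\Big).$$
The second term is the expected fraction of $U$ covered when each $S$ is selected independently with probability $p_S$. The expected number of selected sets is $zq$. By diffuseness and Jensen's inequality, that term is at most $1-e^{-z}+\eta$. ∎

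We call $Q$ the *circuit graph* of $\mathcal F$. A patrol that goes once round a circuit, in either direction, is a *tour*. By (a), a uniformly random circuit contains a given node with probability $T/n$. A random tour therefore intercepts every attack with probability $m/n$, and so
$$V=m/n\quad\text{on every circuit graph.} \tag{3}$$

A single Patroller thus does equally well whether $\mathcal F$ is exact or diffuse. A team does not, as the next three cases show.

### 6.3 Case 1 (exact systems)

**Proposition 9.** *If $\mathcal F$ is exact, then on its circuit graph $V^{(k)}=kV$ for all $k\le\lfloor T/m\rfloor\, n/T$.*

**Proof.** On each circuit of the partition in (a), place $\lfloor T/m\rfloor$ tours with the same direction, at least $m$ steps apart. No two of these tours overlap. Apply a uniform time shift, and keep $k$ of the tours, chosen uniformly at random. Every attack is then intercepted with probability $km/n$. ∎

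### 6.4 Case 2 (diffuse systems, long attacks)

Here the team can use tours, which overlap, or tree patrols, which waste at least about a fraction $\alpha=m/(2T)$ of their effort. The best division between the two leads to the function
$$f_\alpha(x)=\max_{0\le z\le x}\big[1-e^{-z}+(1-\alpha)(x-z)\big].$$
Explicitly,
$$f_\alpha(x)=\begin{cases}1-e^{-x}&\text{if }1-e^{-x}\le\alpha,\\[2pt] \alpha+(1-\alpha)\big(x+\ln(1-\alpha)\big)&\text{otherwise.}\end{cases}$$
This function is increasing, with slope at most 1.

**Proposition 10.** *If $\mathcal F$ is $\eta$-diffuse and $T\ge m\ge L/\eta$, then on its circuit graph*
$$V^{(k)}\le f_\alpha(kV)+6\eta\qquad\text{whenever }kV\le1.$$

**Proof.** Fix $k$ patrols, of which $j$ are tours, and put $x=km/n$ and $z=jm/n$. We bound the fraction of all attacks that they intercept.

Fix a block of $L$ layers. For each starting time $t$, let $z_tn/T$ be the number of our tours that visit the block during the attack interval starting at $t$. By (c), the tours intercept at most a fraction $1-e^{-z_t}+3\eta$ of the attacks on the block that start at $t$.

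A tour spends $L$ consecutive times in the block, so it is counted for at most $m+L-1$ values of $t$. The average of $z_t$ is therefore at most $j(m+L)/n\le z+\eta$. By Jensen's inequality, the tours intercept at most a fraction $1-e^{-z}+4\eta$ of all attacks on the block. Averaging over the $T$ blocks gives the same bound for the whole graph.

By (b), each remaining patrol either stays in $X$ or is a tree patrol. Those in $X$ together intercept at most a fraction $\eta$ of the attacks. By Lemma 5, the tree patrols intercept at most a fraction
$$(k-j)\,\frac mn\Big(1-\frac{m-3}{2T}\Big)\le(1-\alpha)(x-z)+\frac3{2T}.$$
Since $3/(2T)\le\eta$, the three contributions sum to at most $f_\alpha(x)+6\eta$. The uniform attack strategy and (3) complete the proof. ∎

We can now prove the main result.

**Theorem 11.** *For every $\varepsilon>0$ there is an $m_0$ such that, for all $T\ge m\ge m_0$, some connected graph has $V=m/n\le\varepsilon$ and*
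$$V^{(k)}\le f_{m/(2T)}(kV)+\varepsilon\qquad\text{whenever }kV\le1.$$
*On this graph, independent patrols are within $\varepsilon$ of optimal for every $k$ with $1-e^{-kV}\le m/(2T)$.*

**Proof.** Choose a rational $\eta\in(0,1)$ with $\eta\le\varepsilon/6$. Take the system of Lemma 7, let $D$ bound its parameters $s$ and $d$, and put $m_0=\lceil L/\eta\rceil$. Its circuit graph has $V=m/n\le T/n\le\eta$. Now apply Proposition 10 and Lemma 1. ∎

**Corollary 12.** *Let $F(x)$ be the infimum of $V^{(k)}$ over all periodic patrolling games and all $k$ with $kV\ge x$. Then*
$$F(x)=1-e^{-x}\qquad\text{for }0<x\le\ln2,$$
*and*
$$0.632<1-\frac1e\le F(1)\le1-\frac{\ln2}2<0.654.$$

**Proof.** The lower bounds come from Lemma 1. For the upper bounds, use the circuit graph of Theorem 11 with $m=T$ and $k=\lceil xn/T\rceil$. Since $n/T$ is an integer, $x\le kV\le\min(1,x+\varepsilon)$. Hence $F(x)\le f_{1/2}(x)+2\varepsilon$ for every $x\le1$ and $\varepsilon>0$. ∎

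### 6.5 Case 3 (diffuse systems, $m\ge3$ or $T$ odd)

**Proposition 13.** *Let $\mathcal F$ be $\eta$-diffuse and $T\ge L$, and suppose that $m\ge3$ or $T$ is odd. Then on the circuit graph of $\mathcal F$,*
$$V^{(k)}\le kV-\frac{kV-13\sqrt\eta}{mT}.$$

**Proof.** A family of $zn/T$ node-disjoint circuits covers exactly a fraction $z\le1$ of every block. By (c),
$$z^2/3\le z-1+e^{-z}\le3\eta,$$
so $z\le3\sqrt\eta$.

By (b) and Lemma 5, every full patrol that leaves $X$ is a tour. Its phase is again the time at which it is in layer 0. Split the time circle into $\lceil T/m\rceil\le2T/m$ arcs of at most $m$ times each. Classify tours by their direction and by the arc containing their phase.

Two tours in the same class overlap if their circuits meet. So a pairwise non-overlapping family has at most
$$g=\frac{4T}m\cdot\frac{3\sqrt\eta\,n}T=\frac{12\sqrt\eta\,n}m$$
members. Also $T|X|\le\eta n/T\le\sqrt\eta\,n/m$. The result follows from Lemma 4 and (3). ∎

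Together with Lemma 7, this shows that the case of $m=2$ with even $T$ is exceptional. In every other case, for any $\varepsilon>0$ and all sufficiently large $T$, some graph has $V^{(k)}<kV\le\varepsilon$. Table 1 summarizes what we know about ALP's identity.

| Duration and period | $V^{(k)}=kV$ on all graphs if | Fails on some graph with |
|---|---|---|
| $m=2$, $T$ even | $kV\le 2/3$ | $kV>1$ (trivially) |
| $m\ge2$, $T$ odd | $kV\le 1/(2T)$ | $kV\le 5/T$ |
| $m\ge3$, $T$ even | $kV\le 1/(2T)$ | $kV\to0$ as $T\to\infty$ |

*Table 1: The range in which $k$ Patrollers are $k$ times as effective as one.*

## 7 Computing the Value of a Team

We use the hardness of maximum coverage, due to Feige (1998), in the regular form given by Feige et al. (2004). They state it in the dual language of hypergraphs. The parameters $s$ and $d$ produced by the reduction do not grow with its input.

> For every $\gamma>0$ and $c\ge1$ there is a $D$ for which the following is NP-hard. Given a regular system with $s,d\le D$, distinguish the case that it is exact from the case that, for every $j\le cq$, any $j$ sets cover at most a fraction $1-(1-1/q)^j+\gamma$ of the elements.

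Take $\gamma=\eta/2$ and choose $c$ with $e^{-c}\le\eta$. We may assume $q\ge c/\eta$, since the other instances have bounded size. For $j\le cq$ we have
$$e^{-j/q}-(1-1/q)^j\le \frac{j}{2q^2}\le\frac\eta2.$$
For $j>cq$, the bound in the definition of diffuseness exceeds 1. So for a suitable $D=D(\eta)$, it is NP-hard to distinguish exact systems from $\eta$-diffuse ones.

**Theorem 14.** *For every $\varepsilon\in(0,1)$ there is an $m_1$ such that the following problems are NP-hard. The input is a connected graph and a team size $k$.*

*(a) For fixed $T\ge m\ge m_1$ and fixed rational $x>0$ with $f_{m/(2T)}(x)+\varepsilon<x\le m/T$, distinguish*
$$V^{(k)}\ge x\qquad\text{from}\qquad V^{(k)}\le f_{m/(2T)}(x)+\varepsilon.$$

*(b) For $m=2$ and fixed odd $T\ge m_1$, distinguish*
$$V^{(k)}=\frac{2k}n\qquad\text{from}\qquad V^{(k)}\le\frac{2T-1+\varepsilon}{2T}\cdot\frac{2k}n.$$

**Proof.** Choose a positive rational $\eta\le(\varepsilon/20)^2$, and put $D=D(\eta)$ and $m_1=\lceil L/\eta\rceil$. Given a system that is exact or $\eta$-diffuse, construct its circuit graph.

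For (a), take $k=\lceil xn/m\rceil\le n/T$, so that $x\le kV\le\min(1,x+\eta)$. If the system is exact, Proposition 9 gives $V^{(k)}\ge x$. If it is diffuse, Proposition 10 gives $V^{(k)}\le f_{m/(2T)}(x)+7\eta$.

For (b), take $k=(T-1)n/(2T)$, so that $kV=2k/n\ge2/3$. If the system is exact, Proposition 9 gives $V^{(k)}=kV$. If it is diffuse, note that $13\sqrt\eta\le20\sqrt\eta\,kV\le\varepsilon kV$. Proposition 13 then gives
$$V^{(k)}\le kV\Big(1-\frac{1-\varepsilon}{2T}\Big).\qquad∎$$

These bounds match the two strategies of Section 4.1. For fixed $T$, the one-Patroller game is a linear program of polynomial size. So whenever $V^{(k)}\ge x$, Lemma 1 certifies in polynomial time that independent patrols achieve $1-e^{-x}$. By (a), if attacks are sufficiently long and $1-e^{-x}\le m/(2T)$, no polynomial algorithm can always certify more than $1-e^{-x}+\varepsilon$, unless P = NP. With $m=T$ large and $x=1$, part (a) also shows that it is NP-hard to tell certain interception from a value below $0.654$.

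For $m=2$ and odd $T$, Lemma 2 approximates the value within the factor $(2T-1)/(2T)$ in polynomial time. By (b), the loss $1/(2T)$ is asymptotically the smallest possible as $T$ grows, unless P = NP.

## 8 Conclusions

On the line, ALP found that Patrollers can share their work perfectly. On general graphs, the guarantee of independent patrols is the best possible for $kV\le\ln2$. For odd periods, perfect sharing can be guaranteed only while $kV$ is of order $1/T$.

We have not determined $F(x)$ for $x>\ln2$, and in particular the gap between $0.632$ and $0.654$ at $x=1$ remains. Some restriction on $x$ is needed for examples with $m=T$. In that case $kV\ge4$ implies $k\ge4n/T$, and the team wins with certainty by dividing a walk round a spanning tree into pieces of at most $\lfloor T/2\rfloor+1$ nodes each.

The best constant in the second row of Table 1 and the rate in the third row are also open. Finally, Theorem 11 relies on the obligation to return within a period comparable to the attack duration. It does not decide whether coordination can be equally useless when patrols need not be periodic.

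## References

Alpern, S., Bui, T., Lidbetter, T. and Papadaki, K. (2022). Continuous patrolling games. *Operations Research* 70.

Alpern, S., Lidbetter, T. and Papadaki, K. (2017). Periodic patrols on the line and other networks. arXiv:1705.10399.

Alpern, S., Morton, A. and Papadaki, K. (2011). Patrolling games. *Operations Research* 59.

Basilico, N., De Nittis, G. and Gatti, N. (2016). Multi-resource defensive strategies for patrolling games with alarm systems. arXiv:1606.02221.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Feige, U., Lovász, L. and Tetali, P. (2004). Approximating min sum set cover. *Algorithmica* 40.

Guruswami, V. and Lee, E. (2015). Inapproximability of H-transversal/packing. arXiv:1506.06302.

Hajnal, A. and Szemerédi, E. (1970). Proof of a conjecture of P. Erdős. In *Combinatorial Theory and its Applications II*. North-Holland.

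Korzhyk, D., Conitzer, V. and Parr, R. (2010). Complexity of computing optimal Stackelberg strategies in security resource allocation games. *Proceedings of AAAI*.

Papadaki, K., Alpern, S., Lidbetter, T. and Morton, A. (2016). Patrolling a border. *Operations Research* 64.

Pasqualetti, F., Franchi, A. and Bullo, F. (2012). On cooperative patrolling: optimal trajectories, complexity analysis, and approximation algorithms. *IEEE Transactions on Robotics* 28.

Reed, B. (1999). Mangoes and blueberries. *Combinatorica* 19.

Shannon, C. E. (1949). A theorem on coloring the lines of a network. *Journal of Mathematics and Physics* 28.
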